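# Efficient Sensing of Slowly Varying Multi-State Channels: The Approximation Threshold Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each slot a user senses one of $N$ independent finite-state Markov channels and earns a nonnegative reward that depends on the state it finds. We ask what fraction of the optimal reward an efficient policy can guarantee when the number of states and the initial distributions are arbitrary. Efficient means polynomial time in the data and in the horizon, or in $1/(1-\beta)$ for discount factor $\beta$. For the discounted problem, in the limit of slow variation, the answer is $1/4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If a channel's expected discounted reward can fall by at most a fraction $\delta$ per slot, we give a policy that guarantees $1/4-O(\sqrt{\delta\log(1/\delta)})$. For every $\delta>0$, approximation within any constant above $1/4$ is NP-hard, even for identical channels. Without slow variation we guarantee $0.13$, over a finite or an infinite horizon. We also show, with no complexity assumption, that the per-slot Lagrangian bound can exceed the optimum by a factor arbitrarily close to four.

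## I. Introduction and Literature Survey

### A. Motivation

Opportunistic scheduling over fading channels leads to a restless bandit in which each arm is a multi-state Markov chain that is seen only when it is used. Ouyang and Teneketzis [1] proved that, for identical channels, the myopic policy is optimal under four conditions. These keep the channels' information states stochastically ordered and the rewards well separated.

A designer cannot choose the channel model, and so also needs to know what can be guaranteed when such conditions fail. We study this question for the two optimization problems of [1]. Of particular interest are channels that change slowly compared with the slot length, as is commonly assumed in finite-state fading models [16].

### B. Related Work

The myopic policy is optimal for identical, positively correlated two-state channels [2]. The multi-state result of [1] and later sufficient conditions are surveyed in [3]. Index policies for multi-state channels are developed in [4], [5].

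The closest earlier work is that of Guha, Munagala and Shi [6]. For positively correlated two-state channels and average reward, they obtain $1/2-\varepsilon$ of the optimum and exhibit a gap of $e/(e-1)$ in Whittle's relaxation. The PSPACE-hardness theorem of [7] concerns arms whose transitions depend on the action. It does not cover channel sensing, where an action changes only what the user knows.

We borrow several tools:

- the relaxation of Whittle [8], with one constraint per slot as in [9];
- the idea of following simulated single-arm processes, as in [10];
- thinning a relaxed solution before resolving conflicts, as in contention resolution [11];
- the hardness of Label Cover [12]–[14], with Khot's smoothing construction [15].

### C. Contribution of the Paper

We determine the best ratio that an efficient policy can guarantee for the discounted problem in the limit of slow variation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is exactly $1/4$ (Theorems 1–3). The policy allows non-identical channels. The impossibility result uses identical channels with identical initial distributions, and it also holds for a finite horizon. It applies to the myopic policy, the Gittins index rule and every other efficient policy.

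For arbitrary channels we guarantee $0.13$ (Theorem 4). We do not determine the exact constant in that case. Finally, the worst-case ratio of the optimal discounted reward to the Lagrangian bound also tends to $1/4$ as the variation becomes slow (Theorem 5).

### D. Organization

Section II gives the model, and Section III two facts about it. Section IV constructs the policy for slowly varying channels. Section V proves the matching limit. Section VI treats arbitrary channels and Section VII the Lagrangian bound. Section VIII concludes. Properties 1–8 are proved in Appendices A–D.

## II. Model and Optimization Problems

### A. The Model

There are $N$ independent channels. Channel $n$ is a Markov chain $X^n_t$ on $\{1,\dots,K\}$. It has a transition matrix $P$ with rows $P_1,\dots,P_K$, an initial probability mass function (PMF) $\pi_0^n$, and a reward vector $R\ge0$. Unless the channels are said to be identical, $P$ and $R$ may depend on $n$; we suppress this in the notation. The data are rational and are listed for each channel.

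At time $t=0,1,\dots$ the user selects a channel $U_t$, observes its state, and earns $R(X_t^{U_t})$. A policy $g$ may use past observations and randomization.

### B. The Optimization Problems

*Problem (P1).* For $0<\beta\le1$, maximize $J_T^g=E^g\sum_{t=0}^T\beta^tR(X^{U_t}_t)$.

*Problem (P2).* For $0<\beta<1$, maximize $J^g=E^g\sum_{t=0}^\infty\beta^tR(X^{U_t}_t)$.

The optimal values are $J_T^*$ and $J^*$. A policy is *efficient* if a randomized algorithm computes $U_t$ in expected time polynomial in $t$, the length of the data, and $T$ (respectively $1/(1-\beta)$).

*Remark.* If $J^*>0$, some channel can reach a positive reward within $K$ steps, so $\log(1/J^*)$ is at most polynomial in the length of the data. The reward after time $T$ is at most $\beta^{T+1}\max R/(1-\beta)$. Hence

$$J_T^*\ge(1-\varepsilon)J^* \tag{1}$$

for a $T$ that is polynomial in the length of the data, $1/(1-\beta)$ and $\log(1/\varepsilon)$.

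## III. Characteristics of the Optimization Problems

A *plan* for channel $n$ is a random set of *request* times in $\{0,\dots,T\}$, generated with private randomness independent of that channel. The first request time depends only on this randomness. After a request at $s$, the next request time may also depend on $X_0^n,\dots,X_s^n$.

A family of plans is *feasible* if

$$\sum_n\Pr(n\text{ requests at }t)\le1\qquad\text{for every }t. \tag{2}$$

Its value is $\sum_{n,t}\beta^tE[R(X_t^n)\mathbf 1\{n\text{ requests at }t\}]$. The largest value, $W_T$, is the Lagrangian bound with one multiplier per slot.

**Property 1.** *We have $J_T^*\le W_T$. A feasible family of value $W_T$, with independent private randomness, can be computed in polynomial time.*

**Property 2.** *Suppose that sensing channel $n$ at time $t$ revealed all of $X_0^n,\dots,X_t^n$. Every efficient policy for that model can be run efficiently in the original model with the same expected reward.*

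We therefore work in the model of Property 2 when constructing policies. A single sensing then reveals all past requests of a channel and the time of its next one, however many requests were missed.

Both of our policies begin by *thinning* the optimal family. Each plan is kept independently with probability $\rho$, and the other channels make no requests. The expected number of requests per slot is then at most $\rho$, and their total value is $\rho W_T$.

## IV. Analysis of Slowly Varying Channels

### A. Key Assumption

Fix $0<\delta\le1/2$. We assume that, for every channel and componentwise,

$$\beta PR\ge(1-\delta)R. \tag{SV}$$

Thus using a channel one slot late loses at most a fraction $\delta$ of its expected discounted reward. A sufficient condition is $\beta\ge1-\delta/2$ and $p_{ii}\ge1-\delta/2$ for all $i$. No ordering or mixing is assumed, and $N$ and $K$ may be much larger than $1/\delta$.

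### B. A Property of Frame-Based Policies

Fix an integer $B\ge2$ and $\eta\in(0,1)$, and thin with $\rho=(1-\eta)/2$. Put $t_{-1}=-B$ and $t_0=0$. Let $\mathcal A_j$ be the set of channels with a request in $I_j=(t_{j-1},t_j]$. Frame $j$ consists of the slots $[t_j,t_{j+1})$, where

$$t_{j+1}=t_j+B\max\{1,\lceil|\mathcal A_j|/B\rceil\}.$$

During frame $j$ the policy does the following.

1. It senses every channel of $\mathcal A_j$ once.
2. It goes through $\mathcal A_j$ again, sensing each channel once for each of its remaining requests in $I_j$, until the frame ends.

Spare slots are used arbitrarily. By Step 1, the user knows at time $t_{j+1}$ the first request of every channel after $t_j$. It therefore knows $\mathcal A_{j+1}$, and the policy can be implemented.

**Property 3.** *Fix a channel $n$ and a block $I=(b-B,b]$, where $b\ge0$ is a multiple of $B$. Let $Y$ and $Y'$ count the requests in $I$ of channel $n$ and of all other channels. Put $\zeta=e^{-B\eta^2/2}$. There is an event $\mathcal B$, determined by the requests of the other channels, with*

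$$\Pr(\mathcal B)\le6\zeta/(1-\zeta)^2 .$$

*Outside $\mathcal B$, the block $I$ is one of the $I_j$, and channel $n$ is sensed at least $Y(1-Y'/B)$ times in $[b,b+B)$.*

The bound does not grow with $b$. It holds however strongly a channel's requests are correlated in time.

### C. Performance of the Frame-Based Policy

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under (SV). Put*

$$\alpha_\delta=\tfrac14-C\sqrt{\delta\log(1/\delta)},\qquad B=\left\lceil\sqrt{\delta^{-1}\log(1/\delta)}\right\rceil .$$

*For every $T$, an efficient policy achieves $J^g_{T+2B}\ge\alpha_\delta W_T$. For Problem (P2), an efficient policy achieves $J^g\ge\alpha_\delta J^*$.*

**Proof.** Fix $n$ and $I$ as in Property 3. Outside $\mathcal B$, the schedule in $[b,b+B)$ is determined by the private randomness and the channel paths up to time $b$. Given these, each sensing of $n$ in those slots has expected discounted reward at least $(1-\delta)^B\beta^bR(X_b^n)$, by (SV).

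The pair $(Y',\mathcal B)$ is independent of channel $n$ and its plan, and $EY'\le\rho B$. Consequently

$$E\big[\mathbf 1_{\mathcal B^c}(1-Y'/B)^+\big]\ge1-\rho-\Pr(\mathcal B).$$

A request at $t$ is determined by the private randomness and the path before $t$. So (SV) also gives

$$E[Y\beta^bR(X^n_b)]\ge(1-\delta)^B\sum_{t\in I}\beta^tE[R(X_t^n)\mathbf 1\{n\text{ requests at }t\}].$$

Multiplying these bounds and summing over channels and blocks, we get

$$J^g_{T+2B}\ge(1-\delta)^{2B}\,\rho\left(1-\rho-\frac{6\zeta}{(1-\zeta)^2}\right)W_T. \tag{3}$$

By enlarging $C$ we may assume that $\delta$ is small. Choose a rational $\eta$ with $2\log B\le B\eta^2\le3\log B$. Then $\zeta\le1/B$ and $\rho(1-\rho)=(1-\eta^2)/4$. The factor in (3) is at least $1/4-O(\delta B+B^{-1}\log B)$, which proves the first claim. The second follows from Property 1 and (1) with $\varepsilon=\delta$, after enlarging $C$. ∎

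## V. The Limit of Efficient Sensing

Our hard instances satisfy the first two conditions of [1]:

- **(A1)** The rows $P_1,\dots,P_K$ are stochastically increasing.
- **(A2)** The initial PMFs are stochastically ordered mixtures of the rows of $P$.

Throughout this section $\varepsilon\le1/10$ is the reciprocal of an integer.

### A. A Property of Label Cover

A Label Cover instance consists of a biregular bipartite graph on $\mathcal U\cup\mathcal V$, label sets $\Lambda$ and $[q]=\{1,\dots,q\}$, and a map $\varphi_{uv}:\Lambda\to[q]$ for each edge. Write $d_L$ and $d$ for the degrees in $\mathcal U$ and $\mathcal V$. Labels $a$ at $u$ and $\sigma$ at $v$ *satisfy* the edge $uv$ if $\varphi_{uv}(a)=\sigma$.

We use the following theorem [12]–[14]. For every $\gamma>0$, it is NP-hard to distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than a fraction $\gamma$. This holds with degrees and label sets bounded in terms of $\gamma$.

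For $\psi:\mathcal V\to[q]$, let $f_\psi(u,a)$ be the fraction of neighbors $v$ of $u$ with $\varphi_{uv}(a)=\psi(v)$.

**Property 4.** *With degrees and label sets bounded in terms of $\varepsilon$, it is NP-hard to distinguish the following cases.*

- *YES: some labeling satisfies every edge.*
- *NO: for every $\psi$, at most $\varepsilon|\mathcal U|$ pairs $(u,a)$ have $f_\psi(u,a)>\varepsilon$.*

### B. An Ideal System

We first describe channels that follow a common timetable, with no discounting. Given an instance from Property 4, define the constants

$$r=4q/\varepsilon^2,\qquad S=rq,\qquad\theta=\frac{\varepsilon}{4q(S+1)d_L}.$$

Let $\nu$ be the least multiple of $\theta^{-(2S+3)}$ that exceeds both $|\mathcal U|^6$ and a sufficiently large constant depending on $\varepsilon$ and $\delta$. There are $N=(1-\varepsilon)|\mathcal U||\Lambda|\nu/\theta$ channels.

The slots $0,\dots,T$ are divided into the following *periods*, in order:

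1. an identification period of $2N$ slots;
2. a search period of $|\mathcal U|\nu/\theta$ slots;
3. for each $v\in\mathcal V$ in turn, *stages* $s=0,\dots,S$ of lengths $D_s=\theta^{2s}d\nu$. Together these stages form *session* $v$.

Stage $s\ge1$ is *owned* by the label $\sigma_s\in[q]$ congruent to $s$ modulo $q$. Stage $0$ has no owner. For $0\le s\le S+1$, put

$$c_s(\sigma)=\begin{cases}\theta D_s&\text{if }s\ge1\text{ and }\sigma=\sigma_s,\\ D_s&\text{otherwise.}\end{cases}$$

Each channel makes the following independent *draws*.

- At time $0$ it draws a uniform *type* $(u,a)\in\mathcal U\times\Lambda$. It takes part in session $v$ if $v$ is a neighbor of $u$, and it then has label $\sigma=\varphi_{uv}(a)$.
- At the start of the search period it becomes *live* with probability $\theta$.
- At the start of stage $s$ of each of its sessions, it tosses a survival coin with success probability $c_{s+1}(\sigma)/c_s(\sigma)$. If $\sigma$ owns the stage, it also tosses a payment coin with success probability $\varepsilon/c_s(\sigma)$.

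A participating channel is an *$s$-candidate* if it is live and its survival coins in stages $0,\dots,s-1$ of the current session succeeded. An $s$-candidate whose stage-$s$ payment coin succeeds *pays*: its reward is $1/D_s$ in every slot of stage $s$. All other rewards are zero. Sensing a channel reveals all its draws so far.

Let $V$ be the optimal expected reward of a user who is also told all types at time $0$. Put $w=\lceil\nu^{2/3}\rceil$. A slot is *interior* if it is not among the first $2w$ or last $2w$ slots of its period.

### C. Properties of the Ideal System

**Property 5.** *At the start of a session, let $x_0(\sigma)D_0$ be the number of participating channels with label $\sigma$ that are known to be live. Under any policy, the conditional expected reward in the session is at most*

$$\varepsilon r\left(\tfrac14+2\varepsilon+\max_\sigma x_0(\sigma)\right).$$

A session is worth about $\varepsilon r$ to a user who holds $D_0$ live channels of one label. Property 5 says that channels spread thinly over many labels are worth at most about a quarter of this, however many the user holds in total.

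**Property 6.** *Let $\Theta=\varepsilon r|\mathcal V|$. In the YES case, a policy that is not told the types and uses only interior slots earns at least $(1-3\varepsilon)\Theta$. In the NO case, $V\le(\frac14+6\varepsilon)\Theta$.*

**Property 7.** *For fixed rational $\delta\in(0,1/2]$, the ideal system can be converted in polynomial time into $N$ identical Markov channels with identical initial PMFs, rewards in $[0,1]$, and $\beta=1-\varepsilon/T$. They satisfy (A1), (A2), (SV) and $p_{ii}\ge1-\delta/2$. Moreover:*

1. *$J^*\le V+\varepsilon$.*
2. *There is an event $\mathcal G$, independent of the draws and of probability at least $1-\varepsilon$, on which sensing in an interior slot reveals the same draws and gives the same reward as in the ideal system.*

Thus the timetable can be replaced by a slow random clock inside each channel.

### D. The Approximation Threshold

**Theorem 2.** *Fix $\alpha>1/4$ and $0<\delta\le1/2$. It is NP-hard to approximate $J_T^*$ or $J^*$ within the factor $\alpha$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy guarantees a fraction $\alpha$ of the optimum in (P1) or (P2). Both claims hold for identical channels with identical initial PMFs that satisfy (A1), (A2) and (SV), with $K$, $T$ and $1/(1-\beta)$ polynomial in $N$.*

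**Proof.** By decreasing $\delta$ we may assume that it is rational. Apply Properties 4, 6 and 7. Since $\beta^T\ge1-\varepsilon$ and $\Theta\ge1$,

$$\text{YES:}\quad J^*\ge J_T^*\ge(1-5\varepsilon)\Theta,\qquad\qquad\text{NO:}\quad J_T^*\le J^*\le(\tfrac14+7\varepsilon)\Theta .$$

Choose $\varepsilon$ with $\alpha(1-5\varepsilon)>\frac14+7\varepsilon$. This proves NP-hardness.

The value of a policy with guarantee $\alpha$ would also separate the two cases, by a constant multiple of $\Theta$. Rewards lie in $[0,1]$, and the discounted tail beyond a polynomial horizon is negligible. Polynomially many simulations of an efficient policy would therefore decide between the cases with bounded error. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** *Let $\alpha^*(\delta)$ be the supremum of the fractions of $J^*$ that an efficient policy can guarantee on all instances of (P2) satisfying (SV). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

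$$\tfrac14-C\sqrt{\delta\log(1/\delta)}\ \le\ \alpha^*(\delta)\ \le\ \tfrac14\qquad(0<\delta\le\tfrac12).$$

*The same bounds hold if only identical channels are allowed.*

### E. Discussion

Both bounds come from one trade-off. A user who keeps track of a fraction $x$ of the promising channels discovers a fraction $x$ of the transmission opportunities. The tracking may take a fraction $x$ of the slots, which leaves $1-x$ for using those opportunities. The product $x(1-x)$ is at most $1/4$.

In the hard instances the user gains little by suspending tracking when an opportunity appears. Stages shrink geometrically, so neglected candidates are essentially lost for the rest of the session. The way out is to track channels of a single label, because these need little attention exactly when one of them may pay. Finding such channels for all sessions at once amounts to solving Label Cover.

## VI. Arbitrary Channels

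We now drop (SV), so requests must be served on time. Thin with $\rho=0.199$. A channel is *pending* at $t$ if it has made a request, at or before $t$, since it was last sensed. By Property 2 the user knows which channels are pending. The *random-order policy* senses a uniformly random pending channel, or an arbitrary channel if none is pending.

**Property 8.** *Condition on the path and requests of channel $n$. If it requests at time $t$, the random-order policy senses it at time $t$ with probability at least $2/3$.*

**Theorem 4.** *For arbitrary channels and initial PMFs, an efficient policy earns at least $0.13$ of the optimum in (P1). The same holds for (P2).*

**Proof.** By Property 8, $J_T^g\ge\frac23\rho W_T\ge0.132\,J_T^*$. For (P2), use (1) with $\varepsilon=0.01$. ∎

## VII. Optimal Reward vs. Lagrangian Bound

The factor four in Theorem 1 cannot be removed by any policy, efficient or not, if the benchmark is $W_\infty=\lim_{T}W_T$.

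**Theorem 5.** *For $0<\delta\le1/2$, the infimum of $J^*/W_\infty$ over instances of (P2) that satisfy (SV) and have $W_\infty>0$ lies in $[\alpha_\delta,1/4]$.*

**Proof.** The lower bound follows from Theorem 1.

For the upper bound, use a single session and no other periods, with $q=1/\varepsilon$, $d=d_L=1$ and $N=D_0=\nu$ large. Every channel is live and draws a uniform label as its type. The proofs of Properties 5 and 7 apply unchanged. Since $E\max_\sigma x_0(\sigma)\le1/q+\nu^{-1/2}\le2\varepsilon$, they give

$$J^*\le(\tfrac14+5\varepsilon)\varepsilon r .$$

Now give each channel the following plan with probability $1-\varepsilon$, and no requests otherwise. In stage $s$, if it is known to be an $s$-candidate, it requests at a uniformly random one of the first $c_s(\sigma)-4w$ interior slots. If it is seen to pay, it also requests in all interior slots of the stage after that window.

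The expected number of $s$-candidates of label $\sigma$ is $c_s(\sigma)/q$. Each label therefore contributes at most $1/q$ expected requests per slot inside its window, and at most $\varepsilon/q$ after it. So (2) holds.

On $\mathcal G$, each stage $s\ge1$ has undiscounted value $(1-\varepsilon)(\varepsilon/q)(1-\theta)$. Hence $W_\infty\ge(1-4\varepsilon)\varepsilon r$. Let $\varepsilon\to0$. ∎

## VIII. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best efficient guarantee for discounted sensing tends to $1/4$ as the channels become slowly varying. For arbitrary channels it lies between $0.13$ and $1/4$, and its exact value remains open.

Our hard instances have a growing number of states and start away from equilibrium. Their rewards are not increasing in the state order of (A1). Theorem 2 therefore leaves room for better guarantees when $K$ is fixed, when the channels are stationary, or when (A1) is combined with increasing rewards.

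## Appendix A

**Proof of Property 1.** Under any policy, the sensing times of channel $n$ form a plan. Its private randomness consists of the other channels' paths and the policy's randomization. These plans satisfy (2), so $J_T^*\le W_T$.

For a plan, let $h(t)$ be the probability that the first request is at $t$. Let $h(s,i,t)$ be the probability of a request at $s$, state $i$ at $s$, and next request at $t$. The value $t=T+1$ means that there is no such request. Then $\sum_th(t)=1$. By the Markov property, the probability of a request at $t\le T$ in state $j$ is

$$h(t)(\pi_0P^t)(j)+\sum_{s<t}\sum_ih(s,i,t)P^{t-s}(i,j)=\sum_{t'>t}h(t,j,t'). \tag{4}$$

Conversely, take a nonnegative solution of these equations. Draw the first request from $h(\cdot)$. After a request at $s$ in state $i$, draw the next in proportion to $h(s,i,\cdot)$. By induction on $t$, this plan has the probabilities (4). Both (2) and the value are linear in these probabilities. Thus $W_T$ is the value of a linear program with $O(NK(T+1)^2)$ variables. ∎

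**Proof of Property 2.** Suppose a channel was last seen at time $s$ in state $i$ and is now seen at time $t$ in state $j$. Sample the intermediate states from the chain conditioned on these endpoints, and report them to the policy. At a first sensing, use the initial PMF in place of $i$. This takes expected polynomial time.

All earlier samples are functions of real observations and independent randomness. Given the reported history, the true state at $t$ therefore has law $P^{t-s}(i,\cdot)$. So the reported segment is distributed as a Markov path from $i$, exactly as in the extended model. By induction, the actions and reports have the same joint law in the two models, and they determine the rewards. ∎

## Appendix B

**Proof of Property 3.** Let $L_j=|I_j|/B$. Let $m_j$ count the channels other than $n$ that request in $I_j$, and put $M_j=\lfloor m_j/B\rfloor$. Then $L_0=1$ and $L_{j+1}\le M_j+1$. Call $j$ *crowded* if $M_j\ge L_j/2$. If $j$ is not crowded, then $L_{j+1}\le\lceil L_j/2\rceil$.

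Suppose that $I$ is not one of the $I_j$. Then $I\subset I_j$ for some $j$ with $L_j\ge2$. Some index below $j$ is crowded, since otherwise $L_j=1$. Let $i$ be the largest such index, and put $M=M_i\ge1$.

The lengths $L_{i+1},\dots,L_j$ are all at least $2$, and each after the first is at most $2/3$ of its predecessor. Their sum is therefore at most $3(M+1)\le6M$. Thus $t_i=b-kB$ for some $1\le k\le6M$. Since $L_i\le2M$,

$$\text{at least }MB\text{ other channels request in }(b-kB-2MB,\ b-kB]. \tag{5}$$

Let $\mathcal B$ be the union of the events (5) over $M\ge1$ and $1\le k\le6M$. Each count in (5) is a sum of independent indicators, one per channel, with mean at most $2\rho MB=(1-\eta)MB$. Chernoff's bound gives probability at most $((1-\eta)e^\eta)^{MB}\le\zeta^M$. Hence

$$\Pr(\mathcal B)\le\sum_{M\ge1}6M\zeta^M=6\zeta/(1-\zeta)^2 .$$

Finally, let $I=I_j$. The service bound is trivial if $Y'\ge B$. Otherwise $|\mathcal A_j|\le B$, and the frame has $B$ slots. Steps 1 and 2 give at most $Y'$ of them to other channels. Channel $n$ receives at least $\min\{Y,B-Y'\}\ge Y(1-Y'/B)$ slots, because $Y\le B$. ∎

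## Appendix C

**Proof of Property 4.** Start from the cited theorem with $\gamma=\varepsilon^3/2$, and put $k=4/\varepsilon^2$. Following [15], take $\mathcal U^k$ as the new left side. Join each tuple to every tuple obtained by replacing one coordinate with one of its neighbors. Labels are tuples of labels. An edge map applies the old map in the replaced coordinate and the identity elsewhere.

The new instance is biregular, with bounded degrees and label sets, and perfect satisfiability is preserved. Fixing the replaced position and all other coordinates leaves a copy of the old instance. So the bound $\gamma$ is preserved too. Two distinct labels at a left vertex have the same image on at most a fraction $1/k$ of its edges.

Fix $\psi$ for the new instance. If some $u$ had $2/\varepsilon$ labels with $f_\psi(u,a)>\varepsilon$, the fraction of its edges satisfied by at least one of them would exceed $2-\binom{2/\varepsilon}{2}/k>1$. So each $u$ has fewer than $2/\varepsilon$ such labels.

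If no labeling satisfies more than a fraction $\gamma$ of the edges, at most a fraction $\gamma/\varepsilon$ of the left vertices have any such label. The number of pairs is then at most $2\gamma/\varepsilon^2=\varepsilon$ times the number of left vertices. ∎

**Proof of Property 5.** All expectations are conditional on the history before the session. Coins not yet revealed remain independent of the history.

For $s\ge1$, call a channel a *known* $s$-candidate if it was sensed during stage $s-1$ and found to be an $s$-candidate. The known $0$-candidates are those in the statement. Let $x_s(\sigma)c_s(\sigma)$ count the known $s$-candidates of label $\sigma$. Let $y_s(\sigma)c_s(\sigma)$ count those of them that are sensed in stage $s$. Then $y_s\le x_s$ and $\sum_\sigma y_0(\sigma)\le1$.

*Step 1: neglected candidates are lost.* Fix $s$ and $\sigma$, and omit $\sigma$ from the notation. At each first sensing in stage $s$ of a channel with this label, let $p$ be its conditional probability of being an $s$-candidate. Let $e_s$ be the sum of these numbers $p/c_s$.

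Known candidates contribute $y_s$. For any other channel, $p\le c_s/c_{s-1}$ if $s\ge1$, and $p\le\theta$ if $s=0$. There are at most $D_s$ sensings, and $D_s/c_{s-1}\le\theta$. Hence

$$y_s\le e_s\le y_s+\theta. \tag{6}$$

Such a sensing finds an $(s+1)$-candidate with probability $pc_{s+1}/c_s$. So $x_{s+1}-e_s$ is a sum of martingale differences. Its variance is at most $D_s/(c_sc_{s+1})\le1/(\theta c_{s+1})$, which is at most $\theta^2$ for large $\nu$.

Put $\xi_s(\sigma)=|x_{s+1}(\sigma)-y_s(\sigma)|$ and $\Xi=\sum_{s=0}^S\sum_\sigma\xi_s(\sigma)$. By (6) and the variance bound,

$$E\,\Xi\le2\theta q(S+1)\le\varepsilon/2. \tag{7}$$

Let $\Delta_s=\sum_\sigma(x_s(\sigma)-y_s(\sigma))$. Telescoping gives

$$\sum_{s=1}^S\Delta_s\le1+\Xi,\qquad\sum_{s=1}^S\|x_{s+1}-x_s\|_1\le1+2\Xi, \tag{8}$$

$$x_s(\sigma)\le y_0(\sigma)+\sum_{j=0}^S\xi_j(\sigma)\qquad(s\ge1). \tag{9}$$

*Step 2: the reward in one stage.* Let $s\ge1$ and $\sigma=\sigma_s$. Let $Z_s$ indicate that a paying channel is sensed in stage $s$. Channels with other labels give nothing. The reward in the stage is therefore at most

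$$Z_s\Big(1-\sum_{\sigma'\ne\sigma}y_s(\sigma')\Big)\le Z_s\Big(1-\sum_{\sigma'\ne\sigma}x_s(\sigma')\Big)^++\Delta_s .$$

A first sensing of a channel with label $\sigma$ finds it paying with probability $p\varepsilon/c_s(\sigma)$. By (6), the mean of $Z_s$ given the history before the stage is at most $\min\{1,\varepsilon x_s(\sigma)\}+\varepsilon\theta$. Define

$$F_\sigma(x)=\min\{1,\varepsilon x(\sigma)\}\Big(1-\sum_{\sigma'\ne\sigma}x(\sigma')\Big)^+ .$$

By (7) and (8), the expected reward in the session is at most

$$E\sum_{s=1}^SF_{\sigma_s}(x_s)+\varepsilon\theta S+1+E\,\Xi\ \le\ E\sum_{s=1}^SF_{\sigma_s}(x_s)+2. \tag{10}$$

*Step 3: the reward in one round.* Divide stages $1,\dots,S$ into $r$ rounds of $q$ consecutive stages. Each label owns one stage per round. Each $F_\sigma$ is $1$-Lipschitz in $\ell_1$. By (8), replacing every $x_s$ with its value at the start of the round changes the sum in (10) by at most $q(1+2\Xi)$, whose mean is at most $2q$.

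Write $X=\sum_\sigma x(\sigma)$ and $\phi(t)=t\min\{1,t\}$. Then

$$\sum_\sigma F_\sigma(x)\le\varepsilon\Big(X(1-X)^++\sum_\sigma\phi(x(\sigma))\Big)\le\varepsilon\Big(\tfrac14+\sum_\sigma\phi(x(\sigma))\Big).$$

The function $\phi$ is increasing and $2$-Lipschitz. By (9), for $s\ge1$,

$$\sum_\sigma\phi(x_s(\sigma))\le\sum_\sigma y_0(\sigma)^2+2\Xi\le\max_\sigma x_0(\sigma)+2\Xi .$$

Thus (10) is at most $\varepsilon r(\frac14+\max_\sigma x_0(\sigma)+\varepsilon)+2q+2$. The claim follows because $2q+2\le\varepsilon^2r$. ∎

**Proof of Property 6.** *YES case.* Let $(a_u)$ and $\psi$ satisfy every edge. The policy identifies all types and *selects* the channels whose types are of the form $(u,a_u)$. It senses each selected channel during the search period. In stage $s$ of a session it senses each selected $s$-candidate once. It then stays on a paying channel, if it found one.

All selected participants in session $v$ have label $\psi(v)$. The number of selected $s$-candidates is binomial with mean $(1-\varepsilon)c$, where $c=c_s(\psi(v))$. The number of selected channels has the same form, with $c=|\mathcal U|\nu/\theta$. By Chebyshev's inequality, the probability that any of these counts exceeds its $c-4w$ is $O(|\mathcal V|/\nu)$. For large $\nu$ this is at most $\varepsilon^2/2$.

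When no count is too large, all the required sensings fit into interior slots. In each stage owned by $\psi(v)$, at least $(1-\theta)D_s$ interior slots then remain. Some selected channel pays in such a stage with probability at least $1-e^{-\varepsilon(1-\varepsilon)}\ge\varepsilon-\frac32\varepsilon^2$. There are $r|\mathcal V|$ such stages, so the expected reward is at least

$$r|\mathcal V|(\varepsilon-2\varepsilon^2)(1-\theta)\ge(1-3\varepsilon)\Theta .$$

*NO case.* Fix a policy, and let $\nu z(u,a)$ count the channels of type $(u,a)$ that it ever finds live. The sessions occupy at most $2d\nu|\mathcal V|=2d_L\nu|\mathcal U|\le|\mathcal U|\nu/\theta$ slots. So at most $2|\mathcal U|\nu/\theta$ slots follow the identification period. Each finds a new live channel with probability at most $\theta$, which gives $E\sum z\le2|\mathcal U|$.

The number of live channels of each type is binomial with mean below $\nu$. Hence $E\max z\le1+\sqrt{|\mathcal U||\Lambda|/\nu}\le2$.

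Let $\psi(v)$ maximize the vector $x_0=x_0^v$ of session $v$. The NO condition holds for every realization of $\psi$. By biregularity,

$$\frac1{|\mathcal V|}\sum_v\max_\sigma x_0^v(\sigma)\le\frac1{|\mathcal U|}\sum_{u,a}z(u,a)f_\psi(u,a)\le\frac{\varepsilon}{|\mathcal U|}\sum z+\varepsilon\max z .$$

The right side has mean at most $4\varepsilon$. Summing Property 5 over the sessions completes the proof. ∎

**Proof of Property 7.** Put $\kappa=\delta/2$. Give each channel a clock that advances by one with probability $\kappa$ in each slot, independently of everything else. A state consists of a clock value in $\{0,\dots,T+1\}$ and the outcomes of all draws made so far. One more tick leads to an absorbing state with zero reward.

For a period with first and last slots $t^-$ and $t^+$, the channel makes that period's draws when its clock reaches $\lceil\kappa(t^-+w)\rceil$. If the period is a stage in which the channel pays, its reward is $1/D_s$ while the clock lies in $[\kappa(t^-+w),\kappa(t^+-w)]$. Apart from its type, a channel makes only a bounded number of draws. So $K$ is polynomial in $N$.

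Order the states by clock value and then lexicographically by their draws, with the absorbing state last. Let $Q$ be the transition matrix of one tick. If $i<j$, every $Q$-successor of $i$ is at most every $Q$-successor of $j$. Hence $P=(1-\kappa)\mathrm{Id}+\kappa Q$ satisfies (A1). Taking $\pi_0^n=P_1$ for all $n$ gives (A2). For large $\nu$ we have $\beta\ge1-\kappa$, which gives (SV).

A channel's clock $C_t$ at time $t\le T$ is binomial with parameters $t+1$ and $\kappa$. Let $\mathcal G$ be the event that $|C_t-\kappa t|<\kappa w$ for all channels and all $t\le T$. Both $N$ and $T$ are $O(\nu^{7/6})$, so for large $\nu$ Hoeffding's inequality gives

$$\Pr(\mathcal G^c)\le2N(T+1)\exp\left(-\frac{2\kappa^2(w-1)^2}{T+1}\right)\le\frac{\varepsilon^2}{T}.$$

On $\mathcal G$, a period's draws appear after time $t^-$ and no later than $t^-+2w$. A paying channel pays throughout the interior of its stage and never outside the stage. In particular, nothing is paid after time $T$. This proves (2) of the property.

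Now fix clock paths in $\mathcal G$. Any real policy can be simulated in the ideal system, where it learns at least as much and earns at least as much. Its conditional expected reward is thus at most $V$. The event $\mathcal G^c$ contributes at most $\Pr(\mathcal G^c)/(1-\beta)\le\varepsilon$. This proves (1) of the property. ∎

## Appendix D

**Proof of Property 8.** Put $\lambda=2/9$, so that $\rho\le1-e^{-\lambda}$. The probability in question is the mean reciprocal of the number of channels pending at $t$.

*Step 1: a larger system.* Implement the policy by ranking all channels at random in each slot and serving the highest pending one. Adding channels or requests can then only enlarge the pending set. Indeed, if the top member of the larger set belongs to the smaller set, it is also the top member there.

Replace each channel other than $n$ with a Poisson$(\lambda)$ number of independent copies of its unthinned request set. Since $\rho\le1-e^{-\lambda}$, this can be coupled to include the original requests. Let $H_u$ count the copies whose last request in $[0,t]$ is at $u$. By (2), the $H_u$ are independent Poisson variables with means at most $\lambda$. Add copies until every mean equals $\lambda$. Finally, let each copy request in every slot up to that last request, and let $n$ request in every slot.

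At time $u$, channel $n$ and the copies whose last request is later are all pending. Their number is $a_u=1+H_{u+1}+\dots+H_t$. Let $k_u$ count the other pending copies. Then $k_{u+1}$ is obtained from $k_u$ by subtracting one with probability $k_u/(a_u+k_u)$ and adding $H_{u+1}$.

*Step 2: a generating function.* We construct a probability generating function (PGF) $G$ such that

$$G'(1)=\tfrac12,\qquad G+xG'=(G+G')A,\qquad\text{where }A(x)=e^{\lambda(xG(x)-1)}. \tag{11}$$

If a PGF $G$ has mean $\mu\le1/2$, then $A$ is a PGF with mean $m=\lambda(1+\mu)\le1/3$. The coefficients of $\bar A=(1-A)/(1-x)$ are the tail probabilities of $A$, and they sum to $m$. Therefore

$$\Phi(G)(x)=\exp\left(-\int_x^1\frac{\bar A(y)}{1-\bar A(y)}\,dy\right)$$

is a compound Poisson PGF with mean $m/(1-m)\le1/2$. A stochastically larger $G$ increases every coefficient of $\bar A$, and hence every jump intensity of $\Phi(G)$. So $\Phi$ preserves stochastic order.

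Starting from $G=1$, the iterates increase stochastically and have bounded means. By monotone convergence they tend to a PGF that is fixed by $\Phi$. Its mean solves $\mu=\lambda(1+\mu)^2$ and is at most $1/2$, so $\mu=1/2$. Differentiating the fixed-point equation gives $G'/G=(1-A)/(A-x)$, which is (11).

*Step 3: the law of $k_u$.* For $a\ge1$ define the PGF

$$M_a=\tfrac23G^{a-1}(G+xG').$$

Convolution powers indexed by the number of permanent customers are familiar from processor-sharing queues [17]. The coefficient of $x^k$ in $M_a$ is $\frac23\cdot\frac{a+k}{a}$ times that in $G^a$. If $k$ has PGF $M_a$, it follows that

$$E\Big[\frac a{a+k}\,x^k\Big]=\tfrac23G^a,\qquad E\Big[\frac k{a+k}\,x^{k-1}\Big]=\tfrac23G^{a-1}G'. \tag{12}$$

Suppose that, given $H_{u+1},\dots,H_t$, the variable $k_u$ has PGF $M_{a_u}$. By (12), after the service in slot $u$ its PGF is $\frac23G^{a_u-1}(G+G')$. Now add $H_{u+1}$ and average over it, using $a_u=a_{u+1}+H_{u+1}$. Given $H_{u+2},\dots,H_t$, the PGF of $k_{u+1}$ is

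$$\tfrac23G^{a_{u+1}-1}(G+G')A=M_{a_{u+1}},$$

by (11).

To start the induction, enlarge the system once more with copies that request only at time $0$. Given $H_0,\dots,H_t$, let their number have PGF $\frac23G^{a_0+H_0-1}(G+G')$. The same calculation shows that, given $H_1,\dots,H_t$, the variable $k_0$ has PGF $M_{a_0}$.

Since $a_t=1$, equation (12) at $x=1$ gives $E[1/(1+k_t)]=2/3$. By Step 1 this is a lower bound for the original system. ∎
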